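\documentclass[10pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sample complexity of equivalent stochastic and deterministic policy gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An MDP with a stochastic policy can be rewritten as an MDP with a deterministic policy, by treating the parameters of the control distribution as the controls. The policy gradient stays the same, but the sampled control disappears from the data. Here we ask what this costs a learner. With the sampled control, the gradient can be estimated from $n$ transitions with squared error $O(1/n)$. For Gaussian noise with fixed covariance, we show that without it the minimax error is $(C_*+o(1))\ln n/n$, even with adaptive exploration and a known state value function. We compute $C_*$ and give an estimator that attains it. We then characterize, for finitely many states and a compact parameter range, the policy families that keep the rate $1/n$. For exponential families with polynomial sufficient statistics $T$, the answer is algebraic: $T(z)$ must stay bounded on every set of complex controls $z$ where its real part does. This is the condition for a system of differential equations attached to the policy to be hypoelliptic.
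\end{abstract}

\section{Introduction}

The policy gradient has a stochastic form \cite{sutton1999} and a deterministic form \cite{silver2014}. Todorov \cite{todorov2025} showed how to pass from one to the other, by moving the sampling stage of the policy into the dynamics. The two resulting MDPs share their controlled transitions, state values and gradients, and he left the comparison of the corresponding learning methods to experiment. Here we observe that the two MDPs do not produce the same data, since only one of them reports the sampled control. We ask whether their common gradient is equally easy to learn in both. First we treat Gaussian noise with fixed covariance, where the answer is no, and we find the exact asymptotic error of the best learner. In a simple example with $n_u$ controls, it exceeds the error of the usual stochastic estimator by a factor of $n_u\ln n$. We then turn to general policies, and find that the answer depends on the complex geometry of the sufficient statistics. For instance, a scalar policy with statistics $(u,u^2)$ or $(u,u^4)$ loses only a constant factor, while one with statistics $(u,u^3)$ loses an unbounded factor.

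\section{Background: Learning the gradient in a pair of equivalent MDPs}

We use the construction in \cite{todorov2025}. The state $x$ ranges over a Borel subset of $\R^{n_x}$, possibly finite. The policy computes parameters $\eta=\mu(x,\theta)$ in a set $\Omega\subseteq\R^{n_\eta}$, and then samples a control $u\sim\tilde\pi(\cdot|\eta)$ in $\R^{n_u}$. The S-MDP has control $u$, dynamics $p(dx'|x,u)$, cost $\ell(x,u)$ and discount factor $\gamma\in(0,1)$. The D-MDP has control $\eta$, and its dynamics and cost are:
\begin{equation}
p_D(dx'|x,\eta)\equiv\int p(dx'|x,u)\,\tilde\pi(du|\eta),\qquad
\ell_D(x,\eta)\equiv\int \ell(x,u)\,\tilde\pi(du|\eta)
\end{equation}

Fix $\theta\in\R^{n_\theta}$. Write $\mu(x)=\mu(x,\theta)$, assumed interior to $\Omega$, and let $G(x)\equiv\nabla_\theta\mu(x,\theta)$, an $n_\theta\times n_\eta$ matrix. We assume that $G(x)$, $\ell_D(x,\mu(x))$ and $\nabla_\eta\ell_D(x,\mu(x))$ are bounded. Both MDPs have the controlled transitions $P(dx'|x)\equiv p_D(dx'|x,\mu(x))$. Together with the cost and the initial distribution, $P$ determines the state value function $v$ and the discounted state distribution $\rho$, which we normalize to mass one. Define the temporal difference (TD) error and its variance:
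\begin{equation}
\Delta(x,x')\equiv\ell_D(x,\mu(x))+\gamma v(x')-v(x),\qquad s(x)^2\equiv\int\Delta(x,x')^2P(dx'|x)
\end{equation}
The TD error is bounded, and has mean zero under $P(\cdot|x)$. The common policy gradient \cite{silver2014,todorov2025}, which is the quantity to be estimated, is:
\begin{equation}\label{grad}
\begin{aligned}
\nabla_\theta J&=\frac{1}{1-\gamma}\,\E_{x\sim\rho}\Big[G(x)\,\nabla_\eta\big(\ell_D(x,\eta)+A(x,\eta)\big)\big|_{\eta=\mu(x)}\Big]\\
A(x,\eta)&\equiv\int\Delta(x,x')\,p_D(dx'|x,\eta)
\end{aligned}
\end{equation}

We now define the learning problem. The learner is given the policy, the cost, and the on-policy quantities $P,\rho,v$. So the term in (\ref{grad}) involving $\ell_D$ is known, and only the term involving $A$ must be estimated. The unknown is $p$. It lies in the set $\M$ of all dynamics whose controlled transitions equal $P$. In each of $n$ rounds:
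\begin{enumerate}
\item A state $x\sim\rho$ is drawn independently of the past, and shown to the learner.
\item The learner picks any $\eta\in\Omega$, using all past observations and private randomness.
\item The system draws $u\sim\tilde\pi(\cdot|\eta)$ and $x'\sim p(\cdot|x,u)$. An S-learner sees $(u,x')$. A D-learner sees only $x'$.
\end{enumerate}
The learner then returns an estimate $\hat\psi$. With $|\cdot|$ the Euclidean norm, the minimax risks are:
\begin{equation}
R_S(n)\equiv\inf_{\textrm{S-learners}}\ \sup_{p\in\M}\E|\hat\psi-\nabla_\theta J|^2,\qquad
R_D(n)\equiv\inf_{\textrm{D-learners}}\ \sup_{p\in\M}\E|\hat\psi-\nabla_\theta J|^2
\end{equation}
Clearly $R_S\le R_D$. We call the two MDPs \emph{statistically equivalent} if $R_D=O(R_S)$. The D-learner describes a controller whose actuator noise is not measured. It also describes any algorithm which is run on the D-MDP and stores only $(x,\eta,x')$.

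All limits are taken as $n\to\infty$ with the problem fixed. The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{Background notes}

We will need three classical results. The first is the van Trees inequality \cite{gill1995}. Let the data have a likelihood which is smooth in $t\in[-\varepsilon,\varepsilon]^{n_\theta}$, with bounded score and Fisher information $I(t)$. Let the target be $\psi(t)=\psi(0)+Mt$ for a square matrix $M$. Then every estimator satisfies:
\begin{equation}\label{vT}
\sup_t\E_t|\hat\psi-\psi(t)|^2\ \ge\ \frac{(\tr M)^2}{\sup_t\tr I(t)+n_\theta\pi^2/\varepsilon^2}
\end{equation}
To obtain this form, give $t$ the prior $\prod_i\varepsilon^{-1}\cos^2(\pi t_i/2\varepsilon)$. Integration by parts shows that the inner product of $\hat\psi-\psi(t)$ with the score of the joint density has mean $\tr M$. Then apply Cauchy--Schwarz.

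The second is the two-point bound \cite[Theorem 2.2]{tsybakov2009}. If two models have targets $\psi_\pm$, and their data distributions are at Kullback--Leibler divergence $\mathrm{KL}$, then every estimator has squared error at least $|\psi_+-\psi_-|^2e^{-\mathrm{KL}}/16$ under one of them.

The third is the H\"ormander--Lech theorem on hypoelliptic systems \cite{hormander1958,lech1958}. Let $q_1,\dots,q_l$ be polynomials on $\C^{n_\eta}$ with common zero set $V$. Suppose that every subset of $V$ with bounded real part is bounded. Then every distribution $W$ which solves $q_1(\partial)W=\dots=q_l(\partial)W=0$ on an open subset of $\R^{n_\eta}$ is infinitely differentiable. The theorem is usually stated for the operators $-i\partial$, in which case real and imaginary parts trade places.

\section{The exact risk for Gaussian control noise}

\subsection{Restriction to fixed covariance}

In this section $\tilde\pi(\cdot|\eta)=\N(\eta,\Sigma)$ with $\Sigma$ fixed and positive definite, and $\Omega=\R^{n_u}$. This is the noise model of the Quadratic-Gaussian MDPs in \cite{todorov2025}. The form of the cost will play no role. At state $x$ we use the coordinates
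\begin{equation}
y\equiv\Sigma^{-1/2}(\eta-\mu(x)),\qquad z\equiv\Sigma^{-1/2}(u-\mu(x))
\end{equation}
for the commanded and executed controls, so that $z\sim\N(y,I)$. We write $\varphi$ for the standard normal density and $Z,Z'$ for independent standard normal vectors. The unknown part of (\ref{grad}) becomes:
\begin{equation}\label{psi}
\psi=\E_{x\sim\rho}\big[L(x)\,\nabla_yA(x,0)\big],\qquad L(x)\equiv(1-\gamma)^{-1}G(x)\Sigma^{-1/2}
\end{equation}
The $L^1$ distance between $\N(y,I)$ and $\N(0,I)$ is at most $|y|$. So for every $p\in\M$:
\begin{equation}\label{TV}
\|p_D(\cdot|x,y)-P(\cdot|x)\|_1\le|y|
\end{equation}

An S-learner can stay at $y=0$ and average $L(x)z\Delta(x,x')$. This is the estimator $K_S$ of \cite{todorov2025} with a baseline. It is unbiased, and therefore:
\begin{equation}\label{RS}
R_S(n)\le\frac1n\,\E_{x\sim\rho}\Big[\tr\big(L(x)L(x)^T\big)\,\sup_{x'}\Delta(x,x')^2\Big]
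\end{equation}
A D-learner has no access to $z$. We will show that its risk is governed by:
\begin{equation}
C_*\equiv\E_{x\sim\rho}\big[s(x)^2\,\|L(x)\|_*^2\big]
\end{equation}
where $\|\cdot\|_*$ is the sum of the singular values.

The intuition is that the noise damps a wave of frequency $\lambda$ in the dynamics by $e^{-\lambda^2/2}$. For $\lambda^2$ up to about $\ln n$, the damped wave can still have amplitude $n^{-1/2}$. Such a wave is barely detectable from $x'$, yet it changes the gradient by $\lambda n^{-1/2}$.

\subsection{Upper bound}

We use the interpolation formula of Boas \cite{boas1937} in randomized form. Given $\lambda>0$, draw an integer $j\in\mathbb{Z}$ with probability $\pi^{-2}(j+\frac12)^{-2}$, and set $\tau=(j+\frac12)\pi/\lambda$. Pairing $j$ with $-1-j$ gives:
\begin{equation}\label{boas}
\lambda\,\E\big[(-1)^je^{i\xi\tau}\big]=i\,\frac{8\lambda}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi\xi}{2\lambda}=i\Lambda(\xi)
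\end{equation}
Here $\Lambda$ is the triangle wave of period $4\lambda$ which equals $\xi$ on $[-\lambda,\lambda]$. So this rule differentiates exactly up to frequency $\lambda$.

Let us bound its error on $\bar g=\varphi*g$, where $g$ is a bounded function of one variable. We have:
\begin{equation}
\bar g'(0)-\lambda\E[(-1)^j\bar g(\tau)]=\int g(z)k(z)\,dz,\qquad k(z)\equiv z\varphi(z)-\lambda\E[(-1)^j\varphi(z-\tau)]
\end{equation}
By (\ref{boas}), the Fourier transform of $k$ is $\hat k(\xi)=i(\xi-\Lambda(\xi))e^{-\xi^2/2}$, which vanishes for $|\xi|\le\lambda$. For $|\xi|=\lambda+t$ with $t\ge0$, use $|\xi-\Lambda|\le2t$, $|1-\Lambda'|\le2$ and $\lambda te^{-\lambda t}\le1$ to obtain:
\begin{equation}
|\hat k(\xi)|+|\hat k'(\xi)|\le(4+2t+2t^2)\,e^{-t^2/2}\,e^{-\lambda^2/2}
\end{equation}
Cauchy--Schwarz with weight $1+z^2$, followed by Plancherel, gives $\|k\|_1\le\|\hat k\|_2+\|\hat k'\|_2$. Hence, with an absolute constant:
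\begin{equation}\label{bias}
\big|\bar g'(0)-\lambda\E[(-1)^j\bar g(\tau)]\big|\le C\,\|g\|_\infty\,e^{-\lambda^2/2}
\end{equation}

Now take a measurable singular value decomposition $L(x)=\sum_l\sigma_la_lb_l^T$. At state $x$ the learner draws an index $l$ with probability $\sigma_l/\|L(x)\|_*$, draws $j$ as above, and commands $y=\tau b_l$. It observes $x'$ and records:
\begin{equation}\label{Y}
Y\equiv\lambda\,(-1)^j\,\|L(x)\|_*\,\Delta(x,x')\,a_l
\end{equation}
If $L(x)=0$ it records zero. The estimate of $\psi$ is the average of the $n$ records.

Integrating out the directions orthogonal to $b_l$ shows that $\tau\mapsto A(x,\tau b_l)$ has the form $\varphi*g$, with $\|g\|_\infty\le\|\Delta\|_\infty$. So (\ref{bias}) gives $|\E Y-\psi|\le Ce^{-\lambda^2/2}$. By (\ref{TV}):
\begin{equation}
\E|Y|^2\le\lambda^2\Big(C_*+C\,\E\min(1,|\tau|)\Big)
\end{equation}
The last expectation tends to zero as $\lambda\to\infty$, by dominated convergence. Both bounds are uniform over $\M$. Setting $\lambda^2=\ln n$ makes the squared bias $O(1/n)$, and thus:
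\begin{equation}\label{upper}
R_D(n)\le(C_*+o(1))\,\frac{\ln n}{n}
\end{equation}

\subsection{Lower bound}\label{sec:lower}

We prove the matching bound near every model, and not only in the worst case. Fix $p^0\in\M$ and $\delta\in(0,1]$, and shrink the class to:
\begin{equation}
\M_\delta\equiv\{(1-\delta)p^0+\delta p:\ p\in\M\}\subseteq\M
\end{equation}
We may assume $C_*>0$. Fix $\kappa\in(0,1)$, and set $\lambda^2=(1-\kappa)\ln n$ and $\varepsilon=n^{-1/2+\kappa/4}$.

\paragraph{A steep bounded field.} Plane waves along the coordinate axes would miss a factor of the dimension. Instead we use radial waves, averaged over a narrow band of frequencies:
\begin{equation}
H(y)\equiv\frac{1}{\kappa\lambda}\int_{(1-\kappa)\lambda}^{\lambda}y\,\frac{\sin(a|y|)}{|y|}\,da
\end{equation}
With $\bar\lambda\equiv(1-\kappa/2)\lambda$, this vector field satisfies:
\begin{equation}\label{H}
H(0)=0,\qquad\nabla H(0)=\bar\lambda I,\qquad|H(y)|\le\min\Big(1,\frac{2}{\kappa\lambda|y|}\Big)
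\end{equation}

\paragraph{Undoing the noise.} The field $H$ extends to an entire function of $w=y+iy'\in\C^{n_u}$, because $\sin(a\zeta)/\zeta$ is an entire function of $\zeta^2=w^Tw$. We have:
\begin{equation}
2(\im\zeta)^2=|\zeta^2|-\re\zeta^2\le2|y'|^2,\qquad|w|^2=\re\zeta^2+2|y'|^2\le|\zeta|^2+2|y'|^2
\end{equation}
Combining these with $|\sin a\zeta|\le\min(1,a|\zeta|)\,e^{a|\im\zeta|}$ yields:
\begin{equation}\label{Hc}
|H(y+iy')|\le(1+\sqrt2\lambda|y'|)\,e^{\lambda|y'|}\le(1+\sqrt2\lambda)\,e^{(\lambda+1)|y'|}
\end{equation}
Define $h(z)\equiv\E H(z+iZ)$, which is real by the symmetry of $Z$. Gaussian concentration gives $\E e^{a|Z|}\le e^{a\sqrt{n_u}+a^2/2}$, and so:
\begin{equation}\label{small}
\|h\|_\infty\le e^{\lambda^2/2+O(\lambda)},\qquad\varepsilon\|h\|_\infty\le n^{-\kappa/4+o(1)}\to0
\end{equation}
The law of $Z'+iZ$ is unchanged under multiplication by a complex number of modulus one. The mean value property of entire functions therefore gives:
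\begin{equation}\label{deconv}
\E\,h(y+Z')=\E\,H(y+Z'+iZ)=H(y)
\end{equation}

\paragraph{The perturbed dynamics.} Let $U(x)\equiv\sum_la_lb_l^T$, summed over the nonzero singular values of $L(x)$. It has operator norm at most one, and $\tr(LU^T)=\|L\|_*$. Let $\Gamma(x,x')\equiv\|L(x)\|_*\Delta(x,x')$. For $t\in[-\varepsilon,\varepsilon]^{n_\theta}$ define:
\begin{equation}\label{pt}
p_t(dx'|x,z)\equiv(1-\delta)\,p^0(dx'|x,z)+\big[\delta+\Gamma(x,x')\,t^TU(x)h(z)\big]P(dx'|x)
\end{equation}
The bracket is positive for large $n$ by (\ref{small}), and $\Gamma$ has mean zero under $P(\cdot|x)$. So $p_t$ is a transition kernel. Gaussians with equal covariance are mutually absolutely continuous, so $p^0_D(\cdot|x,y)$ has a density with respect to $P(\cdot|x)$. By (\ref{deconv}), the D-MDP transitions induced by $p_t$ have the following density with respect to $P(\cdot|x)$:
\begin{equation}\label{dens}
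r+\Gamma\,t^TUH(y),\qquad\textrm{where}\ \ r\equiv(1-\delta)\frac{dp^0_D(\cdot|x,y)}{dP(\cdot|x)}+\delta\ \ge\ \delta
\end{equation}
Since $H(0)=0$, the perturbation does not change the controlled transitions, and $p_t\in\M_\delta$. It adds $s^2\|L\|_*\,t^TUH(y)$ to $A(x,y)$. By (\ref{psi}) and (\ref{H}), the target is $\psi(t)=\psi(0)+Mt$ with:
\begin{equation}\label{trM}
M=\bar\lambda\,\E_{x\sim\rho}\big[s^2\|L\|_*\,LU^T\big],\qquad\tr M=\bar\lambda\,C_*
\end{equation}

\paragraph{The information.} Consider one round with state $x$ and command $y$. By (\ref{dens}), the trace of its Fisher information is:
\begin{equation}
\int\frac{\Gamma^2\,|UH(y)|^2}{r+\Gamma\,t^TUH(y)}\,dP\ \le\ (1+O(\varepsilon))\,|H(y)|^2\int\frac{\Gamma^2}{r}\,dP
\end{equation}
Now $1/r\le1+|r-1|/\delta$, and $\int|r-1|\,dP\le|y|$ by (\ref{TV}). Also $|H|\le1$ and $|H(y)|^2|y|\le2/(\kappa\lambda)$. So for every $y$ the trace is at most:
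\begin{equation}\label{info}
(1+O(\varepsilon))\Big(s(x)^2\|L(x)\|_*^2+\frac{2\|\Gamma\|_\infty^2}{\delta\kappa\lambda}\Big)
\end{equation}
Neither $\rho$ nor the learner's decision rule depends on $t$. The score of the whole data set is therefore the sum of the scores of the rounds, and these are martingale differences. Thus $\tr I(t)\le n(C_*+o(1))$, uniformly in $t$ and over all D-learners.

Substitute this and (\ref{trM}) in (\ref{vT}), noting that $\varepsilon^{-2}=o(n)$. Every D-learner has worst-case risk over $\M_\delta$ at least:
\begin{equation}\label{lower}
(1-\kappa)(1-\kappa/2)^2\,(C_*-o(1))\,\frac{\ln n}{n}
\end{equation}
Since $\kappa$ is arbitrary, this matches (\ref{upper}).

\subsection{Further restriction to deterministic dynamics}

The Quadratic-Gaussian MDPs in \cite{todorov2025} have dynamics $x'=f(x,u)$, whereas (\ref{pt}) is stochastic. We now show that restricting $\M$ to measurable deterministic dynamics leaves $R_D(n)$ unchanged. The argument is a purification in the manner of \cite{dvoretzky1951}.

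Fix $p\in\M$ and $a\in(0,1)$. Partition $\R^{n_u}$ into countably many cubes, so that the cube containing $z$ has diameter at most $a/(1+|z|)$. Let $z^\circ$ be the center of that cube. Choose $f$ so that, for $z\sim\varphi$ conditioned on any one cube, $f(x,z)$ has the same law as a draw from $p(\cdot|x,z)$. This can be done measurably in $(x,z)$ because $\varphi$ has no atoms \cite[Lemma 3.22]{kallenberg2002}. The controlled transitions are unchanged, so $f\in\M$.

Fix $x$ and a test function $\chi$ with $|\chi|\le1$. The function $g(z)=\chi(f(x,z))-\int\chi\,dp(\cdot|x,z)$ is bounded by $2$, and has zero $\varphi$-mean on each cube. Let $\varrho_y(z)=e^{y^Tz-|y|^2/2}$. Using $|y|\le(1+|z|)(1+|z-y|)$, we get:
\begin{equation}
\begin{aligned}
\Big|\int g\,\varrho_y\,\varphi\Big|&=\Big|\int g(z)\big(\varrho_y(z)-\varrho_y(z^\circ)\big)\varphi(z)\,dz\Big|\le2\,\E\big[e^{a(1+|Z|)}-1\big]=O(a)\\
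\Big|\int g\,z\,\varphi\Big|&=\Big|\int g(z)\,(z-z^\circ)\,\varphi(z)\,dz\Big|\le2a
\end{aligned}
\end{equation}
The first line is uniform in $x,y,\chi$. So the data of any D-learner under $f$ and under $p$ differ by $O(na)$ in total variation. By the second line, the two gradients differ by $O(a)$. Gradients are bounded over $\M$, so we may assume that the learner's output is bounded. Its risks at $f$ and at $p$ then differ by $O(na)$. Letting $a\to0$ with $n$ fixed proves the claim.

\subsection{Summary of results for Gaussian control noise}

Let $F(x)\equiv G(x)\Sigma^{-1}G(x)^T$. This is the Fisher matrix at state $x$, whose average defines the natural gradient in both MDPs \cite{todorov2025}. Since $\|L\|_*=(1-\gamma)^{-1}\tr F^{1/2}$, we have proved the following.

\begin{theorem}\label{thm:gauss}
For Gaussian noise with fixed covariance and $\Omega=\R^{n_u}$, we have $R_S(n)=O(1/n)$, while
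\begin{equation}
\lim_{n\to\infty}\frac{n}{\ln n}\,R_D(n)=\frac{1}{(1-\gamma)^2}\,\E_{x\sim\rho}\Big[s(x)^2\,\big(\tr F(x)^{1/2}\big)^2\Big]
\end{equation}
The limit is the same if $\M$ is replaced by any of the neighborhoods $\M_\delta$, or by the set of its deterministic members. The estimator (\ref{Y}) with $\lambda^2=\ln n$ attains it.
\end{theorem}

\noindent The calculation has three further consequences.
\begin{enumerate}
\item The loss grows with the number of controls. Take two states with costs $\pm1$ and $P(x'|x)=\frac12$, and let $\mu(x,\theta)=\theta$ and $\Sigma=I$. Then $|\Delta|=\gamma$ and $F=I$. Comparing with (\ref{RS}) gives $R_D/R_S\ge(1-o(1))\,n_u\ln n$.

\item Smooth dynamics do not help. By (\ref{Hc}), the bound (\ref{small}) also holds on $|\im z|\le1$. By Cauchy's estimates, every fixed control derivative of the perturbation in (\ref{pt}) tends to zero uniformly.

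\item Choosing the states does not remove the logarithm. The bound (\ref{info}) is uniformly bounded in $x$. So if $C_*>0$, the risk is at least $c\ln n/n$ for a D-learner who follows trajectories or selects states freely.
\end{enumerate}

\subsection{Learning algorithms}

The lower bound grants the learner all of $P$, but the estimator (\ref{Y}) needs much less. It uses states from $\rho$ and the state value function, with no model and no state-control value function. Replacing the known cost term in (\ref{grad}) by its sample average changes the root mean square error by $O(n^{-1/2})$.

The estimator is also linear in $\Delta$. Applying (\ref{bias}) to the error in $\Delta$ shows that replacing $v$ by a fixed approximation $\hat v$ changes the root mean square error by $O(\|\hat v-v\|_\infty)$. So the optimal constant is retained whenever $\|\hat v-v\|_\infty^2=o(\ln n/n)$.

This optimal exploration is quite unlike added Gaussian noise. It moves along one singular direction at a time. Its typical size is only $(\ln n)^{-1/2}$ standard deviations of the hidden noise, but its tails are heavy.

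\section{General characterization of statistically equivalent MDPs}

We now ask which policy families avoid the loss. For a bounded function $g(u)$, write:
\begin{equation}
\bar g(\eta)\equiv\int g(u)\,\tilde\pi(du|\eta)
\end{equation}
This is the map which takes the state-control value function of the S-MDP to that of the D-MDP. A D-learner measures values of such a function $\bar g$, and needs its slope. We will show that it keeps the rate $1/n$ precisely when small values force a small slope.

In this section the state space is finite. We assume that $\tilde\pi(\cdot|\eta)$ is continuous in total variation. We also assume that it has a square-integrable score $S_x$ at each $\mu(x)$, meaning that $\nabla\bar g(\mu(x))=\int gS_x\,d\tilde\pi(\cdot|\mu(x))$ for all bounded $g$. Then only the states in $X_+\equiv\{x:\rho(x)s(x)>0\}$ contribute to the unknown part of (\ref{grad}). Define:
\begin{equation}
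\omega(\varepsilon)\equiv\sup\Big\{\,|G(x)\nabla\bar g(\mu(x))|\ :\ x\in X_+,\ \ \|g\|_\infty\le1,\ \ \sup_\Omega|\bar g|\le\varepsilon\Big\}
\end{equation}
We assume $\omega(1)>0$, since otherwise the gradient is known in advance. The next result adapts the modulus-of-continuity method of \cite{donoho1991,polyanskiy2019} to our setting.

\begin{theorem}\label{thm:mod}
We have $R_S(n)\asymp1/n$ and $R_D(n)\ge c\,\omega(n^{-1/2})^2$. If $\Omega$ is compact, then $R_D(n)\asymp\omega(n^{-1/2})^2$.
\end{theorem}

\noindent\textbf{Proof.} Set $\varepsilon=n^{-1/2}$, and take $x,g$ as in the definition of $\omega(\varepsilon)$. Let $g_0=(g-\bar g(\mu(x)))/4$. Then $|g_0|\le\frac12$, $|\bar g_0|\le\varepsilon/2$ and $\bar g_0(\mu(x))=0$. Define two dynamics which equal $P$ at all other states, and at $x$ are:
\begin{equation}
p_\pm(x'|x,u)=\big[1\pm g_0(u)\,\Delta(x,x')/\|\Delta\|_\infty\big]\,P(x'|x)
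\end{equation}
Both lie in $\M$, and their gradients differ by:
\begin{equation}
\frac{\rho(x)s(x)^2}{2(1-\gamma)\|\Delta\|_\infty}\,G(x)\nabla\bar g(\mu(x))
\end{equation}
For any $\eta$, the two laws of $x'$ have densities $1\pm a$ with respect to $P$, where $|a|\le\varepsilon/2$. Their KL divergence is at most $\int4a^2/(1-a)\,dP\le2\varepsilon^2$. By the chain rule, the divergence after $n$ adaptive rounds is at most $2$. The two-point bound now gives $R_D\ge c\,\omega(\varepsilon)^2$.

Next let $g$ be $\varepsilon$ times a fixed function which witnesses $\omega(1)>0$. Then $|g_0|\le\varepsilon/2$ pointwise, so the divergence bound holds even if $u$ is observed. Hence $R_S\ge c/n$. Averaging $G(x)S_x(u)\Delta/(1-\gamma)$ at $\eta=\mu(x)$ gives $R_S\le C/n$.

Now let $\Omega$ be compact. Fix $x\in X_+$ and a coordinate $l\le n_\theta$. Consider pairs $(g,\phi)$ with $g$ bounded and $\phi$ continuous on $\Omega$, under the norm $\max(\|g\|_\infty,\|\phi\|_\infty/\varepsilon)$. On the subspace $\phi=\bar g$, the linear functional $[G(x)\nabla\bar g(\mu(x))]_l$ has norm at most $\omega(\varepsilon)$. Extend it by Hahn--Banach, and apply the Riesz representation theorem to the second component. This yields a signed measure $\nu=\nu_{x,l}$ on $\Omega$ such that, for all bounded $g$:
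\begin{equation}
\|\nu\|\le\omega(\varepsilon)/\varepsilon,\qquad\Big|[G(x)\nabla\bar g(\mu(x))]_l-\int\bar g\,d\nu\Big|\le\omega(\varepsilon)\,\|g\|_\infty
\end{equation}
At state $x$ the learner picks $l$ uniformly and draws $\eta\sim|\nu|/\|\nu\|$. In coordinate $l$ it records $n_\theta\|\nu\|\Delta/(1-\gamma)$, times the sign of $\nu$ at $\eta$. It records zero if $x\notin X_+$ or $\nu=0$. We have $A(x,\cdot)=\bar g$ for $g(u)=\int\Delta\,dp(\cdot|x,u)$. So the average of the records has bias $O(\omega(\varepsilon))$, and variance $O(\omega(\varepsilon)^2/(n\varepsilon^2))=O(\omega(\varepsilon)^2)$. $\square$

\begin{corollary}\label{cor}
For compact $\Omega$, the two MDPs are statistically equivalent if and only if there is a finite $B$ such that, for all $x\in X_+$ and all bounded $g$:
\begin{equation}\label{bern}
|G(x)\nabla\bar g(\mu(x))|\le B\,\sup_\Omega|\bar g|
\end{equation}
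For any $\Omega$, failure of (\ref{bern}) implies $R_D/R_S\to\infty$.
\end{corollary}

\noindent Indeed, rescaling $g$ shows that $\omega(\varepsilon)/\varepsilon$ increases to the best constant $B$ as $\varepsilon\to0$.

\subsection{Exponential families}

We now decide (\ref{bern}) for exponential families with polynomial statistics, a class of policies also used in \cite{ciosek2020}:
\begin{equation}\label{expfam}
\tilde\pi(u|\eta)=\pi_0(u)\,e^{\eta^TT(u)}/\mathcal{Z}(\eta)
\end{equation}
The idea is that every polynomial relation among the components of $T$ becomes a differential equation for $\mathcal{Z}\bar g$. For $T=(u,u^2)$ this is the heat equation. Solutions of the heat equation cannot be both small and steep, and the theorem identifies all families with this property.

\begin{theorem}\label{thm:hypo}
Let the policy be (\ref{expfam}), where $T$ is a real polynomial map and $\pi_0\ge0$ is bounded away from zero on some cube. Let $\Omega$ be a compact subset of the interior of $\{\mathcal{Z}<\infty\}$. Consider the condition:
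\begin{equation}\label{hyp}
T\textrm{ is bounded on }\{z\in\C^{n_u}:|\re T(z)|\le b\}\textrm{ for every }b>0
\end{equation}
\begin{enumerate}
\item[(a)] If (\ref{hyp}) holds, then $R_D(n)\asymp R_S(n)\asymp1/n$.
\item[(b)] If (\ref{hyp}) fails, and $G(x)$ has rank $n_\eta$ at some $x\in X_+$, then for some $\alpha>0$ and all large $n$:
\begin{equation}
c\,(\ln n)^\alpha\ \le\ R_D(n)/R_S(n)\ \le\ C\,(\ln n)^2
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} For bounded $g$ let:
\begin{equation}
W(\eta)\equiv\mathcal{Z}(\eta)\bar g(\eta)=\int g(u)\,\pi_0(u)\,e^{\eta^TT(u)}\,du
\end{equation}
The functions $\mathcal{Z}$, $1/\mathcal{Z}$ and $\nabla\mathcal{Z}$ are bounded on $\Omega$. So $\sup_\Omega|W|\asymp\sup_\Omega|\bar g|$, and $\nabla W$ differs from $\mathcal{Z}\nabla\bar g$ by $O(\sup_\Omega|W|)$.

\emph{Part (a).} Let $q_1,\dots,q_l$ generate the ideal of polynomials $q$ with $q\circ T=0$. Differentiating under the integral gives $q_j(\partial)W=0$. The common zero set $V$ is the Zariski closure of $T(\C^{n_u})$. A polynomial image is constructible by Chevalley's theorem, so $V$ is also its ordinary closure. A point of $V$ with real part of norm at most $b$ is then a limit of points $T(z)$ with $|\re T(z)|\le b+1$. By (\ref{hyp}), such points form a bounded set. So the H\"ormander--Lech theorem applies.

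Take an open ball in $\Omega$ around $\mu(x)$. The bounded continuous functions which solve the system on this ball, as distributions, form a Banach space under the supremum norm. Each of them is smooth. The difference quotients at $\mu(x)$ are therefore continuous linear functionals which converge pointwise on this space. By the uniform boundedness principle their limits are continuous, so $|\nabla W(\mu(x))|\le C\sup_\Omega|W|$. This gives (\ref{bern}), and (a) follows from Theorem \ref{thm:mod} and Corollary \ref{cor}.

\emph{Upper bound in (b).} Let $\|g\|_\infty\le1$ and $\sup_\Omega|\bar g|\le\varepsilon$. For complex $\eta$ we have $|W(\eta)|\le\mathcal{Z}(\re\eta)$. So $\bar g$ is holomorphic and bounded by $2$ on a complex ball around $\mu(x)$, with radius $r_0$ independent of $g$. Take $r_0$ small enough that the real points of the ball lie in $\Omega$.

Along a coordinate axis, the Taylor polynomial of degree $K$ is then bounded by $\varepsilon+2^{1-K}$ within real distance $r_0/2$ of $\mu(x)$. By Bernstein's inequality for polynomials, its derivative at $\mu(x)$ is at most $(2K/r_0)(\varepsilon+2^{1-K})$. Choosing $K=\lceil\log_2(1/\varepsilon)\rceil$ gives $\omega(\varepsilon)\le C\varepsilon\ln(1/\varepsilon)$ for small $\varepsilon$. Now apply Theorem \ref{thm:mod}.

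\emph{Lower bound in (b).} We will construct $g$ for which $W(\eta)$ is close to $e^{\eta^TT(z)}$, with $z$ a complex control. After an affine change of $u$, we may assume $\pi_0\ge c$ on the cube $[-1,1]^{n_u}$. Let $k$ be the degree of $T$, and let $b$ be a value for which (\ref{hyp}) fails. The function
\begin{equation}
r\ \mapsto\ \max\big\{|T(z)|:\ \max\nolimits_l|z_l|\le r,\ \ |\re T(z)|\le b\big\}
\end{equation}
is semialgebraic and tends to infinity. Such a function grows like a positive power \cite[Appendix A.2]{hormander1983}. So there is $\beta>0$ such that, for every large $r$, some $z$ satisfies $\max_l|z_l|\le r$, $|\re T(z)|\le b$ and $|T(z)|\ge r^\beta$.

Let $\mathrm{Le}_j$ be the Legendre polynomials. On the cube define:
\begin{equation}
\Phi(u)\equiv\sum_{j_1+\dots+j_{n_u}\le K}\ \prod_l\,(j_l+\tfrac12)\,\mathrm{Le}_{j_l}(u_l)\,\mathrm{Le}_{j_l}(z_l)
\end{equation}
By orthogonality, $\int\Phi q=q(z)$ for every polynomial $q$ of degree at most $K$. We have $|\mathrm{Le}_j(u_l)|\le1$, and Laplace's integral formula gives $|\mathrm{Le}_j(z_l)|\le(3r)^j$. So $|\Phi|\le(K+1)^{2n_u}(3r)^K\le(4r)^K$ for large $K$. Let $g=\Phi/\pi_0$ on the cube and $g=0$ elsewhere.

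Let $\eta$ be a complex vector within distance one of $\Omega$. The function $u\mapsto e^{\eta^TT(u)}$ is bounded by $e^{Cr^k}$ on the polydisc of radius $16r$. By Cauchy's estimates, its Taylor remainder beyond degree $K$ is at most $e^{Cr^k}(16r)^{-K}$ on the cube, and at most $e^{Cr^k}16^{-K}$ at $z$. Since $\Phi$ reproduces the Taylor polynomial:
\begin{equation}
\big|W(\eta)-e^{\eta^TT(z)}\big|\le e^{Cr^k}\big(2^{n_u}4^{-K}+16^{-K}\big)\le1
\end{equation}
The last step holds for $K=\lceil C'r^k\rceil$ with a suitable constant $C'$. By Cauchy's estimates in $\eta$, each first partial derivative of this difference is also at most one on $\Omega$.

Because $|\re T(z)|\le b$, the modulus of $e^{\eta^TT(z)}$ on $\Omega$ lies between two positive constants independent of $r$. So for large $r$, at the state $x$ where $G(x)$ has full rank:
\begin{equation}
\sup_\Omega|\bar g|\le C,\qquad|G(x)\nabla\bar g(\mu(x))|\ge c\,r^\beta,\qquad\|g\|_\infty\le C(4r)^K\le e^{r^{k+1}}
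\end{equation}
Either the real or the imaginary part of $g$ satisfies the same bounds, with $c$ halved. Take $r=(\ln(1/\varepsilon))^{1/(k+1)}$, and multiply that part by $\varepsilon/\max(1,C)$. The result is admissible in the definition of $\omega$, and so:
\begin{equation}
\omega(\varepsilon)\ge c\,\varepsilon\,(\ln(1/\varepsilon))^{\beta/(k+1)}
\end{equation}
Theorem \ref{thm:mod} now gives the claim, with $\alpha=2\beta/(k+1)$. $\square$

\medskip
\noindent Condition (\ref{hyp}) involves only $T$. Under the rank assumption, statistical equivalence therefore does not depend on the base density, the size of $\Omega$, the cost, or the controlled transitions.

\subsection{Application to Gaussian and other special cases}

In these examples $G(x)$ has rank $n_\eta$ at some $x\in X_+$. The set $\Omega$ is compact, except in the last example.

\paragraph{Gaussian policies.} With fixed covariance $T(u)=\Sigma^{-1}u$, and imaginary controls violate (\ref{hyp}). This agrees with Theorem \ref{thm:gauss}. Now let the overall scale of the covariance be a parameter, which adds the statistic $u^T\Sigma^{-1}u$. For $z=a+ia'$, its real part is $a^T\Sigma^{-1}a-a'^T\Sigma^{-1}a'$. A bound on $\re T$ then bounds $a$, and hence also $a'$. So one extra parameter restores equivalence in any dimension. There is a direct explanation in this case: the learner can request slightly less noise, and add the missing amount itself. Not every covariance parameter will do. With two controls, both $(u_1,u_2,u_1^2)$ and $(u_1,u_2,u_1u_2)$ violate (\ref{hyp}) along $z=(0,it)$.

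\paragraph{Bounded controls.} Let $\pi_0$ be uniform on $[-1,1]$ and $T=(u,u^k)$ with $k\ge2$. For odd $k$, the vector $T(it)$ is imaginary. For even $k$, we have $|\re(a+it)^k|\to\infty$ as $|t|\to\infty$, uniformly for bounded $a$. So the two MDPs are statistically equivalent if and only if $k$ is even.

\paragraph{Beta policies.} Here $T=(\ln u,\ln(1-u))$ is not polynomial, but Corollary \ref{cor} still applies. Suppose (\ref{bern}) holds. By Hahn--Banach and Riesz, there is a finite signed measure $\nu$ on $\Omega$ with $\partial_1W(\mu)=\int W\,d\nu$ for all bounded $g$. Since $g$ is arbitrary, substituting $u=e^\zeta$ gives:
\begin{equation}
\zeta=\int e^{(\eta_1-\mu_1)\zeta}\,(1-e^\zeta)^{\eta_2-\mu_2}\,\nu(d\eta)
\end{equation}
for $\zeta<0$, and by analytic continuation for $\re\zeta<0$. On the line $\re\zeta=-1$, the right side is bounded and the left side is not. So Beta policies fail to give statistical equivalence, even though their variance is adjustable.

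\paragraph{Additive noise.} Let $u-\eta$ have a fixed density with finite Fisher information and characteristic function $\chi$, and let $\Omega=\R^{n_u}$. Then statistical equivalence holds if and only if $\chi$ has bounded support. If the support lies in the ball of radius $\lambda$, the rule (\ref{boas}) applied along coordinate $l$ has an error kernel with Fourier transform $i(\xi_l-\Lambda(\xi_l))\chi(\xi)=0$. This gives a bounded unbiased estimator. Conversely, if $\chi(\xi)\ne0$, take $g(u)=\im\big(e^{i\xi^T(u-\mu)}/\chi(\xi)\big)$. Then $\bar g(\eta)=\sin(\xi^T(\eta-\mu))$, so (\ref{bern}) forces $|G(x)\xi|\le B$. The density proportional to $(\sin u/u)^4$ is an example which has finite variance and gives equivalence.

\section{Discussion}

We showed that two MDPs with the same policy gradient can require different amounts of data to estimate it. We obtained the exact asymptotic risk for Gaussian noise, and a necessary and sufficient condition for the rates to agree.

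He, Mahmood and White \cite{he2026} developed the same change of controls concurrently with \cite{todorov2025}. They proved that with an exact critic, the deterministic estimator has no more variance than the likelihood-ratio and reparameterization estimators. They also found this critic harder to learn, and proposed an update which uses the sampled action. Our results quantify that difficulty. When the critic must be learned without the sampled action, the ordering can reverse by an unbounded factor. Gaussian policies with adjustable variance, which they use, fall under part (a) of Theorem \ref{thm:hypo} while their parameters stay interior.

Kallus and Uehara obtained error $O(1/n)$ for off-policy gradients of stochastic policies \cite{kallus2020a}, and $O(n^{-4/7})$ for deterministic policies given three derivatives in a scalar control \cite{kallus2020b}. Random finite differences were applied to deterministic policy gradients in \cite{kumar2020}, and minimax finite differences under finite smoothness were studied in \cite{lam2020}. Lower bounds on policy gradient estimation in linear systems appear in \cite{ziemann2022}. These works do not compare the two kinds of observation on the same dynamics.

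Several of our ingredients come from other fields. The D-learner faces a regression problem with Berkson errors, where the usual goal is to recover $g$ itself \cite{delaigle2006}. Logarithmic losses for analytic functions \cite{golubev1996}, parametric rates for band-limited ones \cite{ibragimov1982}, and an extra dimension factor in derivative-free optimization \cite{shamir2013} are all known. Boas' formula has been used as an optimal unbiased derivative estimator in quantum computing \cite{theis2023}. Constant-coefficient differential operators were applied to exponential families by Wijsman \cite{wijsman1958}, with the polynomial constraint placed on the parameters rather than on the statistics. To our knowledge, the exact risk in Theorem \ref{thm:gauss} and the criterion in Theorem \ref{thm:hypo} are new.

Our lower bounds concern dynamics with no known parametric form. A learner who knows an invertible $f$ can recover $u$ from $x'$, and loses nothing. We have not treated the intermediate case where $f$ is unknown but smooth and one-to-one. We have also not determined the exact logarithmic factor in Theorem \ref{thm:hypo}(b).

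\end{document}
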